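# The Sharp Error Floor of Channel-Weighted Federated Learning in OMA Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In channel-weighted federated learning (CWA-FL), devices send normalized gradients uncoded at full power, and the parameter server (PS) adds the received signals. The published $\mathcal O(1/T)$ bound for this scheme contains an error floor $2\kappa\tau$, where $\kappa=L/\mu$ is the condition number and $\tau$ measures heterogeneity. It also fails for stochastic gradients. Under the same assumptions on the losses, and with a suitable learning rate, we determine the worst-case floor for every level of channel imbalance, including its leading constant as $\kappa\to\infty$. For identically distributed fading and gradient variance $\delta^2$, it is $(1+o(1))\max\{\sqrt\kappa\,\tau/8,\ \kappa\delta^2/(16\mu)\}$. The averaged model approaches it, up to any factor above one, at rate $\mathcal O(1/T)$ without channel state information. No learning rate can reduce the heterogeneity term.**

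***Index Terms*—Federated learning, normalized gradients, orthogonal multiple access, convergence analysis, lower bounds.**

## I. Introduction

Federated learning (FL) trains a model on data that stay at the edge devices. With analog transmission, each gradient must be scaled to meet a power limit and is then scaled again by fading. Both operations can change the point to which training converges.

Yan, Wang, Pan and Chai [1] proposed CWA-FL for orthogonal multiple access (OMA) channels. Adapting the analysis in [2], they stated an $\mathcal O(1/T)$ rate for smooth, strongly convex losses. Their bound involves an auxiliary constant that must grow with $T$, so it does not fall below $2\kappa\tau$ in the limit. Their proof also treats the aggregation weights as independent of the sampled gradients, although the weights contain the norms of those gradients.

The authors in [3] bounded the bias caused by unequal path losses, and a different protocol in [4] removes it. Normalization is a separate source of bias, because it creates weights that depend on the gradients and have unbounded ratios. Normalized wireless aggregation was studied in [5] under an additional alignment condition on the gradients, and normalized updates for private FL were analyzed in [6]. The authors in [7] found the order of the bias of clipping when gradient dispersion is uniformly bounded, a condition that fails for quadratic losses with different Hessians. Error feedback can compensate for normalization [8], but it changes the transmitters. To our knowledge, the worst-case error of normalized aggregation under the assumptions of [1] has not been determined.

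This paper determines it. For exact gradients and balanced channels, we lower the floor from $2\kappa\tau$ to $(1+o(1))\sqrt\kappa\,\tau/8$. We also find the floor caused by gradient noise, show that the two combine through a maximum, and prove matching lower bounds for every channel imbalance.

## II. System Model

A PS and $K$ devices seek to minimize
$$F(\boldsymbol w)=\frac1K\sum_{k=1}^KF_k(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^d. \tag{1}$$
The minimizers of $F$ and $F_k$ are $\boldsymbol w^*$ and $\boldsymbol w_k^*$, with values $F^*$ and $F_k^*$. Device $k$ has power $P_k$ and channel gain $h_k^t\ge0$ in round $t$. We write $a_k^t=h_k^t\sqrt{P_k}$ and $A^t=\sum_ka_k^t$.

Given the past, the gain vector, the data batches and the receiver noise of a round are independent of one another. The noise has mean zero and may be correlated across devices. Expectation given the past is denoted by $\mathbb E_t$.

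## III. Channel-Weighted Aggregation and Its Error Floor

### A. The CWA-FL scheme

Round $t$ of the scheme in [1] has five steps.

(a) The PS broadcasts $\boldsymbol w^t$.

(b) Device $k$ computes a stochastic gradient $\boldsymbol g_k^t$ at $\boldsymbol w^t$.

(c) It transmits $\sqrt{P_k}\,\boldsymbol u_k^t$, where $\boldsymbol u_k^t=\boldsymbol g_k^t/\|\boldsymbol g_k^t\|$, with $\boldsymbol u_k^t=\boldsymbol 0$ for a zero gradient. The PS receives $\boldsymbol y_k^t=a_k^t\boldsymbol u_k^t+\boldsymbol n_k^t$.

(d) The PS forms
$$\hat{\boldsymbol g}^t=\frac1{C^t}\sum_k\boldsymbol y_k^t,\qquad C^t=\sum_k\frac{a_k^t}{\|\boldsymbol g_k^t\|}, \tag{2}$$
with $\hat{\boldsymbol g}^t=\boldsymbol 0$ if $C^t=\infty$.

(e) It sets $\boldsymbol w^{t+1}=\boldsymbol w^t-\eta^t\hat{\boldsymbol g}^t$.

We use the learning rate $\eta^t=\gamma C^t/N^t$, where $\gamma>0$ and $N^t>0$ depends only on the channel. The factor $C^t$ cancels, so the update is defined by
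$$\boldsymbol w^{t+1}=\boldsymbol w^t-\frac{\gamma}{N^t}\sum_k\boldsymbol y_k^t, \tag{3}$$
and the PS no longer needs the gradient norms. The output is $\bar{\boldsymbol w}^T=\sum_{t=0}^{T-1}\pi_t\boldsymbol w^t$, where $\pi_t=\frac{2(t+1)}{T(T+1)}$. Proposition 1 treats the learning rate and last iterate used in [1].

### B. Convergence analysis

*1) Notations:* With $L,\mu,\delta_k$ as in the assumptions below, let
$$\kappa=\frac L\mu,\quad \theta=\frac{2\sqrt\kappa}{\kappa+1},\quad \delta=\max_k\delta_k,\quad b=\frac\delta\mu,\quad R=\max_k\|\boldsymbol w_k^*-\boldsymbol w^*\|.$$
Put $\tau_0=LR^2/2$. This is at most the measure $\tau=\frac{Ld}2\max_k\|\boldsymbol w_k^*-\boldsymbol w^*\|_\infty^2$ of [1].

At a point $\boldsymbol w$, let $\bar{\boldsymbol u}_k$ be the mean normalized stochastic gradient of device $k$. Let $r=\|\boldsymbol w-\boldsymbol w^*\|$ and $r_k=\|\boldsymbol w-\boldsymbol w_k^*\|$. Define $\psi_k$ and $q_k\ge0$ by
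$$r_k\psi_k=\langle\bar{\boldsymbol u}_k,\boldsymbol w-\boldsymbol w_k^*\rangle,\qquad F_k(\boldsymbol w)-F_k^*=\tfrac L2r_k^2q_k^2,$$
setting both to zero if $r_k=0$. The symbol $C_0$ denotes an absolute constant that may change between statements.

*2) Assumptions:* The first three are those of [1].

**Assumption 1.** *Each $F_k$ is $L$-smooth.*

**Assumption 2.** *Each $F_k$ is $\mu$-strongly convex.*

**Assumption 3.** *At every $\boldsymbol w$, the stochastic gradient satisfies $\mathbb E\boldsymbol g_k=\nabla F_k(\boldsymbol w)$ and $\mathbb E\|\boldsymbol g_k-\nabla F_k(\boldsymbol w)\|^2\le\delta_k^2$.*

**Assumption 4.** *The mean weights $\alpha_k^t=\mathbb E_t[a_k^t/N^t]$ sum to one. For some $\rho\in[1,\infty]$ and $\nu\in[1,\infty)$,*
$$\alpha_k^t\ge\frac1{\rho K},\qquad \mathbb E_t\Big(\frac{A^t+\|\sum_k\boldsymbol n_k^t\|}{N^t}\Big)^4\le\nu^4 .$$

The parameter $\rho$ measures channel imbalance, and $\rho=\infty$ imposes no balance at all. With Gaussian noise, the assumption covers two main cases:

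- Any deterministic gain sequence with $\inf_tA^t>0$, using $N^t=A^t$.
- Fading that is i.i.d. over rounds with finite fourth moments, using $N^t=\mathbb EA^t$. This constant can be absorbed into $\gamma$, so no channel knowledge is needed. Equal mean amplitudes give $\rho=1$.

*3) Convergence analysis:* The error floor is
$$\Phi=\max\Big\{\Lambda\tau_0,\ \Xi\,\frac{L\delta^2}{2\mu^2}\Big\}, \tag{4}$$
where
$$\Lambda=\begin{cases}\rho/(4\theta),&\rho\theta\le1,\\ (\theta+1/\rho)^{-2},&\rho\theta>1,\end{cases}\qquad \Xi=\begin{cases}\rho/8,&\rho\le4,\\ 1-2/\rho,&\rho>4.\end{cases}$$

The first lemma collects classical facts.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $r_k>0$. Put $\boldsymbol m=\nabla F_k(\boldsymbol w)$, $M=\|\boldsymbol m\|$ and $m_1=\langle\boldsymbol m,\boldsymbol w-\boldsymbol w_k^*\rangle/r_k$. Then*
$$m_1\ge\mu r_k,\qquad \frac{m_1}M\ge\max\{\theta,q_k\},\qquad q_k^2\le\frac{2M}{Lr_k}.$$

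*Proof.* The first claim is strong convexity. By [9, Thms. 2.1.12 and 2.1.5],
$$m_1r_k\ge\frac{\mu Lr_k^2+M^2}{L+\mu},\qquad F_k(\boldsymbol w)-F_k^*\le m_1r_k-\frac{M^2}{2L}.$$
The first right-hand side is at least $\theta Mr_k$. The second is at most $\frac L2(m_1r_k/M)^2$ and at most $Mr_k$. □

The next lemma shows what remains of these inequalities under gradient noise.

**Lemma 2.** *Let Assumptions 1–3 hold, $r_k>0$ and $\varepsilon=\kappa^{-1/5}$.*

*(i) One has $r_k\psi_k\ge\theta r_k-2b$.*

*(ii) If $\varepsilon\le1/10$ and $r_k\ge(1+4\varepsilon)b$, then $\psi_k\ge(1-3\varepsilon)\max\{\theta,q_k\}$.*

*(iii) For $b_1\ge\max\{b,r_k\}$, let $\varphi(x)=\frac{x^2}2(1-x^2/b_1^2)$ and $\omega(x)=\frac x2(1+x^2/b_1^2)$. Then*
$$r_k^2q_k^2\le\varphi(r_k)+\omega(r_k)\,r_k\psi_k+3\varepsilon^2b_1^2 .$$

*Proof.* See Appendix A. □

The mean of update (3) need not be the gradient of any function. We therefore control the optimality gap through its radial component. Define
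$$\Phi^+=(1+C_0\kappa^{-1/5})\,\Phi. \tag{5}$$
When $\delta=0$, Lemma 3 and Theorem 1 also hold with the explicit value
$$\Phi^+=\big((1+\theta)^2\Lambda+4\sqrt\Lambda+1\big)\tau_0. \tag{6}$$

**Lemma 3.** *Let Assumptions 1–3 hold. There is a $C_0\kappa$-Lipschitz function $\lambda:[0,\infty)\to[0,\infty)$ with $\lambda(0)=0$, depending only on $(\kappa,\rho,R,b)$, such that*
$$F(\boldsymbol w)-F^*\le\Phi^++\frac L2\lambda(r)\,s,\qquad s=\sum_k\alpha_k\langle\bar{\boldsymbol u}_k,\boldsymbol w-\boldsymbol w^*\rangle, \tag{7}$$
*for every $\boldsymbol w$ and all weights $\alpha_k\ge1/(\rho K)$ that sum to one.*

*Proof.* See Appendix B. □

**Theorem 1.** *Let Assumptions 1–4 hold and $D=\|\boldsymbol w^0-\boldsymbol w^*\|$. For all $\gamma>0$ and $T\ge1$, update (3) satisfies*
$$\sqrt{\mathbb EF(\bar{\boldsymbol w}^T)-F^*}\le\sqrt{\Phi^+}+C_0\sqrt L\,\kappa^{5/2}\Big(\frac{D^2+R^2+b^2}{\gamma T}+\gamma\nu^3\Big). \tag{8}$$
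*In particular, for $\gamma=\gamma_0/\sqrt T$ and any fixed $\gamma_0,\epsilon>0$,*
$$\mathbb EF(\bar{\boldsymbol w}^T)-F^*\le(1+\epsilon)\Phi^++\mathcal O(1/T).$$

*Proof.* See Appendix C. □

The floor does not depend on $d$, $K$ or the receiver noise. The learning rate requires no knowledge of $L$, $\mu$, $\tau$ or $\delta$. The next theorem shows that both constants in (4) are sharp.

**Theorem 2.** *Fix $L\ge\mu>0$, $R,\delta\ge0$ and $\rho\in[1,\infty)$. There exist a number of devices $K$, weights $\alpha_k\ge1/(\rho K)$, an initial point, and an instance of Assumptions 1–3 with $d\le2$, $\tau\le LR^2/2$ and $\delta_k\le\delta$, with the following property. On every channel satisfying Assumption 4 with $\alpha_k^t=\alpha_k$, update (3) with $\gamma=\gamma_0/\sqrt T$ has*
$$\liminf_{T\to\infty}\ \mathbb EF(\bar{\boldsymbol w}^T)-F^*\ge(1-C_0\kappa^{-1/2})\,\Phi. \tag{9}$$
*If $\delta=0$ and the channel is static and noiseless, the same lower bound holds for every iterate and every choice of learning rates $\eta^t$.*

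*Proof.* See Appendix D. □

The worst-case floor of (3) is therefore $(1+o(1))\Phi$ as $\kappa\to\infty$, uniformly in $\rho$, $R$ and $\delta$. The case $\rho=\infty$ follows by taking a limit.

We now compare with [1, Thm. 1], which uses $\eta^t=2/(\mu t+2L)$. Its auxiliary constant must be at least $1/\eta^{T-1}$. Its bound is thus at least
$$\frac{L}{\mu T+2L}\cdot\frac2\mu\cdot\frac{2\tau}{\eta^{T-1}}\ \longrightarrow\ 2\kappa\tau .$$
The following result corrects and sharpens that theorem for its own learning rate and output.

**Proposition 1.** *Let Assumptions 1–3 hold and $\eta^t=2/(\mu t+2L)$. Suppose that $A^t>0$ and that $\mathbb E_t\|\sum_k\boldsymbol n_k^t/A^t\|^2$ is uniformly bounded. With $\Delta^2=\sum_k\delta_k^2$,*
$$\mathbb EF(\boldsymbol w^T)-F^*\le\frac L2\Big(\frac{\sqrt\kappa+1}2R+\frac\Delta\mu\Big)^2+\mathcal O(1/T). \tag{10}$$
*There is also an instance with $\tau=0$ and no receiver noise whose expected gap does not tend to zero, contrary to [1, Thm. 1].*

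*Proof.* See Appendix E. □

## IV. Numerical Results

The table evaluates the proved floors for exact gradients, in units of $\tau$ and rounded up. The entries come from the formulas, not from simulations.

| $\kappa$ | Bound in [1] | (10), arbitrary gains | (6), $\rho=1$ |
|---|---|---|---|
| $10$ | 20 | 4.4 | 4.8 |
| $10^2$ | 200 | 30.3 | 7.4 |
| $10^4$ | 20,000 | 2,551 | 28.2 |
| $10^6$ | 2,000,000 | 250,501 | 171.3 |

For large $\kappa$, the heterogeneity floor grows linearly with the imbalance until $\rho\approx\sqrt\kappa/2$, and then saturates at about $\kappa\tau/4$. The sampling floor changes by at most a factor of eight over all $\rho$. Balancing the channels therefore mainly reduces the first floor, while larger batches reduce the second.

## V. Conclusion

We determined the worst-case error floor of CWA-FL with update (3), with asymptotically exact constants in the heterogeneity, the gradient variance and the channel imbalance. The lower bounds concern this aggregation rule and allow $K$ to be large. They do not apply to receivers that undo the normalization of each device. We did not optimize the transient term in (8). Whether the last iterate also attains the $\sqrt\kappa$ floor remains open.

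## Appendix A: Proof of Lemma 2

Use the notation of Lemma 1. Let $\boldsymbol g$ be the stochastic gradient and $\boldsymbol u$ its normalization. Put $G=\|\boldsymbol g\|$, $\boldsymbol v=\boldsymbol g-\boldsymbol m$ and $\boldsymbol e=(\boldsymbol w-\boldsymbol w_k^*)/r_k$.

*An estimate for large gradients.* Rescale temporarily so that $M=1$. Then $|1-G|\le\|\boldsymbol v\|$, $\|\boldsymbol u-\boldsymbol m\|\le2\|\boldsymbol v\|$, and
$$\boldsymbol u-\boldsymbol m-(\boldsymbol v-\langle\boldsymbol m,\boldsymbol v\rangle\boldsymbol m)=(1-G)(\boldsymbol u-\boldsymbol m)-(G-1-\langle\boldsymbol m,\boldsymbol v\rangle)\boldsymbol m .$$
Since $\langle\boldsymbol m,\boldsymbol g\rangle\le G\le(1+G^2)/2$, the last bracket lies in $[0,\|\boldsymbol v\|^2/2]$. Taking expectations and undoing the scaling gives
$$\|\bar{\boldsymbol u}_k-\boldsymbol m/M\|\le\min\{2\delta/M,\ 3\delta^2/M^2\}. \tag{11}$$
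Part (i) follows from $m_1/M\ge\theta$ and $M\ge\mu r_k$.

*An estimate for small gradients.* We adapt the convexity proof of the mean–median inequality [10]. For $z>0$, one has $\|\boldsymbol g-z\boldsymbol e\|\ge G-z\langle\boldsymbol u,\boldsymbol e\rangle$. By Jensen's inequality,
$$z\psi_k\ge M-\sqrt{M^2-2zm_1+z^2+\delta^2}.$$
If $m_1\ge\delta$, take $z=m_1$. If $m_1<\delta$, the right-hand side increases with $M$, so replace $M$ by $m_1$ and take $z=(m_1^2+\delta^2)/(2m_1)$. These choices give
$$\psi_k\ge\frac{m_1-\delta}{2M}\quad(m_1\ge\delta),\qquad \psi_k\ge\frac{m_1^2-\delta^2}{m_1^2+\delta^2}\quad(m_1<\delta). \tag{12}$$
Lemma 1 also shows that
$$M<\delta/\varepsilon\ \Longrightarrow\ q_k^2\le2\varepsilon^4b/r_k. \tag{13}$$

*Part (ii).* Here $m_1\ge(1+4\varepsilon)\delta$. If $M\ge\delta/\varepsilon$, then (11) gives $\psi_k\ge(1-3\varepsilon)m_1/M$, and Lemma 1 applies. Otherwise (12) gives $\psi_k\ge2\varepsilon^2$. This is at least $\theta$ because $\theta\le2\kappa^{-1/2}$, and at least $q_k$ by (13).

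*Part (iii).* Let $p=(b_1^2-r_k^2)/(b_1^2+r_k^2)\in[0,1]$. Then
$$\varphi(r_k)+\omega(r_k)r_k\psi_k=r_k^2\,\frac{\psi_k+p}{1+p}.$$
If $M\ge\delta/\varepsilon$, then $\psi_k\ge q_k^2-3\varepsilon^2$ by (11). The claim follows from $(q_k^2+p)/(1+p)\ge q_k^2$, which holds as $q_k\le1$. Otherwise, (12) and $m_1/\delta\ge r_k/b_1$ give $\psi_k+p\ge0$, while (13) gives $r_k^2q_k^2\le3\varepsilon^2b_1^2$. □

## Appendix B: Proof of Lemma 3

In Appendices B and C, $O(\cdot)$ hides only absolute constants. Put
$$Q=\tfrac2L(F(\boldsymbol w)-F^*),\qquad \Omega=\tfrac2L\Phi=\max\{\Lambda R^2,\Xi b^2\},\qquad s_k=\langle\bar{\boldsymbol u}_k,\boldsymbol w-\boldsymbol w^*\rangle .$$
We have $|r_k-r|\le R$ and $|r_k\psi_k-s_k|\le R$. The per-device bounds used below are immediate when $r_k=0$. Since $\sqrt\kappa/8\le\Lambda\le\kappa$ and $1/8\le\Xi\le1$,
$$\Lambda^{-1/2}\le3\varepsilon,\qquad R\le3\varepsilon\sqrt\Omega,\qquad b\le3\sqrt\Omega. \tag{14}$$
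Smoothness gives $Q\le r^2$. The inequality $F^*\ge\frac1K\sum_kF_k^*$ gives $Q\le\frac1K\sum_kr_k^2q_k^2$. Hence, for finite $\zeta\in[0,\rho]$,
$$Q\le\Big(1-\frac\zeta\rho\Big)r^2+\frac\zeta{\rho K}\sum_kr_k^2q_k^2. \tag{15}$$

*Bounded condition number.* Lemma 2(i) implies, for every $\kappa$,
$$s\ge\theta r-B,\qquad B=2(R+b). \tag{16}$$
Thus $Q\le r^2\le B^2/\theta^2+(2r/\theta)s$. For $\kappa<10^5$, this proves (7) with (5) and $\lambda(r)=2r/\theta$. We may now assume $\varepsilon\le1/10$. Set $r_\circ=(1+4\varepsilon)b+R$.

*Outer region, $r\ge r_\circ$.* Let $x=r-R$, $l=\theta x$, $h=x+2R$ and $v_k=r_k\max\{\theta,q_k\}$. Then $l\le v_k\le h$, so
$$r_k^2q_k^2\le v_k^2\le l^2+(h+l)(v_k-l).$$
Lemma 2(ii) gives $\sum_k\alpha_kv_k\le(s+R)/(1-3\varepsilon)$. Using $v_k-l\ge0$ and $1/(\rho K)\le\alpha_k$ in (15), we obtain
$$Q\le\Big(1-\frac\zeta\rho\Big)(x+R)^2+\theta^2x^2+\zeta(h+l)\Big(\frac{s+R}{1-3\varepsilon}-\theta x\Big). \tag{17}$$
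Choose $\zeta=\min\{\rho,\ 2/(\theta+1/\rho)\}$. In both cases of the definition of $\Lambda$,
$$1\le\zeta\le2\sqrt\Lambda,\qquad 1-\zeta/\rho-\zeta\theta=-\zeta^2/(4\Lambda).$$
After expansion, the terms of (17) that do not contain $s$ are at most
$$-\frac{\zeta^2}{4\Lambda}x^2+\frac{\zeta(1+\theta)R}{1-3\varepsilon}x+\Big(1+\frac{2\zeta}{1-3\varepsilon}\Big)R^2 .$$
Maximizing over $x$ gives
$$Q\le\Big(\frac{(1+\theta)^2\Lambda}{(1-3\varepsilon)^2}+\frac{4\sqrt\Lambda}{1-3\varepsilon}+1\Big)R^2+\lambda_1(r)s, \tag{18}$$
where $\lambda_1(r)=\zeta\,[(1+\theta)r+(1-\theta)R]/(1-3\varepsilon)$. By (14), the first term is at most $(1+O(\varepsilon))\Omega$.

*Inner region, $r\le(1+\varepsilon)r_\circ$, when $r_\circ>0$.* Apply Lemma 2(iii) with $b_1=(1+\varepsilon)r_\circ+R$. On $[0,b_1]$ we have $|\varphi'|\le b_1$, $0\le\omega\le b_1$ and $|\omega'|\le2$. Therefore
$$r_k^2q_k^2\le\varphi(r)+\omega(r)s_k+4Rb_1+3\varepsilon^2b_1^2 .$$
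Use (15) with $\zeta'=\rho$ if $\rho\le4$, and $\zeta'=2/(1-2/\rho)$ otherwise. Then $\zeta'\le\min\{\rho,4\}$, and
$$\max_x\Big[\Big(1-\frac{\zeta'}\rho\Big)x^2+\zeta'\varphi(x)\Big]=\frac{(1-\zeta'/\rho+\zeta'/2)^2}{2\zeta'}\,b_1^2=\Xi b_1^2 .$$
With $\lambda_2=\zeta'\omega$, it follows that
$$Q\le\Xi b_1^2+16Rb_1+12\varepsilon^2b_1^2+\lambda_2(r)s\le(1+O(\varepsilon))\Omega+\lambda_2(r)s. \tag{19}$$
The last step uses $b_1\le(1+6\varepsilon)b+3R$ and (14).

*Joining the regions.* Let $\chi(r)$ increase linearly from $0$ at $r_\circ$ to $1$ at $(1+\varepsilon)r_\circ$, and be constant on either side. Put $\lambda=\chi\lambda_1+(1-\chi)\lambda_2$, or $\lambda=\lambda_1$ if $r_\circ=0$. The same convex combination of (18) and (19) gives (7). Also $\lambda(0)=0$. On the overlap both functions are $O(\sqrt\kappa\,r_\circ)$, so $\lambda$ has Lipschitz constant $O(\sqrt\kappa/\varepsilon)=O(\kappa)$.

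*Exact gradients.* If $\delta=0$, Lemma 1 gives $\psi_k\ge\max\{\theta,q_k\}$ whenever $r_k>0$, for every $\kappa$. Hence (18) holds for $r\ge R$ with $\varepsilon$ replaced by zero. Extend $\lambda_1$ continuously by $2\zeta r$ on $[0,R]$. On that interval $Q-2\zeta rs\le(1+2\zeta)R^2$, because $|s|\le r$. This proves (7) with (6). □

## Appendix C: Proof of Theorem 1

Let $r_t$ and $s_t$ be the values of $r$ and $s$ in round $t$. Write $\boldsymbol x=\boldsymbol w^t-\boldsymbol w^*$ and $\boldsymbol h=\boldsymbol w^{t+1}-\boldsymbol w^t$. Then $\mathbb E_t\langle\boldsymbol x,\boldsymbol h\rangle=-\gamma s_t$ and $\mathbb E_t\|\boldsymbol h\|^4\le\gamma^4\nu^4$.

We first bound $Y^3=\frac1T\sum_{t<T}\mathbb Er_t^3$. Expanding the fourth power gives
$$\|\boldsymbol x+\boldsymbol h\|^4\le\|\boldsymbol x\|^4+4\|\boldsymbol x\|^2\langle\boldsymbol x,\boldsymbol h\rangle+8\|\boldsymbol x\|^2\|\boldsymbol h\|^2+3\|\boldsymbol h\|^4. \tag{20}$$
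Take expectations, insert (16) and sum over $t$. By Jensen's inequality,
$$\theta Y^3\le(B+2\gamma\nu^2)Y^2+\frac{D^4}{4\gamma T}+\gamma^3\nu^4 .$$
Since $\theta\ge\kappa^{-1/2}$ and $\nu\ge1$,
$$Y^3=O(\kappa^{3/2})\Big(B^3+\gamma^3\nu^6+\frac{D^4}{\gamma T}\Big). \tag{21}$$

Next, let $J=O(\kappa)$ be the Lipschitz constant of $\lambda$, and define
$$V(\boldsymbol x)=\int_0^{\|\boldsymbol x\|}z\lambda(z)\,dz.$$
Then $0\le V(\boldsymbol x)\le J\|\boldsymbol x\|^3/3$ and $\nabla V(\boldsymbol x)=\lambda(\|\boldsymbol x\|)\boldsymbol x$. Moreover,
$$\|\nabla V(\boldsymbol x+\boldsymbol h)-\nabla V(\boldsymbol x)\|\le J(2\|\boldsymbol x\|+\|\boldsymbol h\|)\|\boldsymbol h\|.$$
With $V_t=\mathbb EV(\boldsymbol w^t-\boldsymbol w^*)$, integration along the step yields
$$\gamma\,\mathbb E[\lambda(r_t)s_t]\le V_t-V_{t+1}+J(\gamma^2\nu^2\,\mathbb Er_t+\gamma^3\nu^3). \tag{22}$$

Summation by parts gives $\sum_t\pi_t(V_t-V_{t+1})\le JY^3/T$. Let
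$$\bar Q=\tfrac2L\sum_t\pi_t(\mathbb EF(\boldsymbol w^t)-F^*),\qquad \Omega^+=2\Phi^+/L.$$
Strong convexity gives $\sum_t\pi_t\mathbb Er_t\le\sqrt{\kappa\bar Q}$. Lemma 3 and (22) now imply
$$\bar Q\le\Omega^++\frac{JY^3}{\gamma T}+J\gamma^2\nu^3+J\gamma\nu^2\sqrt{\kappa\bar Q},$$
and therefore
$$\sqrt{\bar Q}\le\Big(\Omega^++\frac{JY^3}{\gamma T}+J\gamma^2\nu^3\Big)^{1/2}+J\sqrt\kappa\,\gamma\nu^2 .$$

Insert (21). By (14), $B=O(\sqrt{\Omega^+})$. The $B^3$ term is thus at most $2z\sqrt{\Omega^+}$ with $z=O(\kappa^{5/2}B^2/(\gamma T))$, so it increases the square root by at most $z$. The other terms contribute $O(\kappa^{3/2})(D^2/(\gamma T)+\gamma\nu^3)$. Finally, convexity gives $\mathbb EF(\bar{\boldsymbol w}^T)-F^*\le L\bar Q/2$, which proves (8). □

## Appendix D: Proof of Theorem 2

We give one instance for each term of (4) and use the one with the larger term. In both, a fraction $f$ of the devices are *stiff*, with Hessian $L\mathbf I$, and share a total weight $\alpha$ equally. The other devices are *soft* and share $1-\alpha$ equally. The constraint $\alpha_k\ge1/(\rho K)$ holds if
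$$\alpha\le f\le\rho\alpha,\qquad f<1. \tag{23}$$
For rational $\alpha$, a rational $f$ satisfying (23) can be chosen arbitrarily close to $\min\{1,\rho\alpha\}$. Choose $K$ so that $fK$ is an integer and $(1-f)K$ is even.

*Heterogeneity term.* Use exact gradients and scale to $L=R=1$. Let $\iota=\sqrt\mu=\kappa^{-1/2}$. We may assume that $\iota$ is small, since (9) is otherwise trivial. For $j\in(1,3]$, set
$$\beta=j\iota,\quad x=\frac{1-12\mu}{1+j},\quad \boldsymbol p_\pm=(0,\mp1),\quad \boldsymbol e_\pm=(-\beta,\pm\sqrt{1-\beta^2}).$$
Split the soft devices equally between the two losses
$$F_\pm(\boldsymbol w)=\tfrac\mu2\|\boldsymbol w-\boldsymbol p_\pm\|^2+H(\langle\boldsymbol e_\pm,\boldsymbol w-\boldsymbol p_\pm\rangle),$$
where $H(0)=0$ and $H'(z)=\min\{x,(1-\mu)\max\{z,0\}\}$. Huber functions of this kind are familiar worst cases for gradient methods [11]. Each $F_\pm$ is $1$-smooth and $\mu$-strongly convex, with minimizer $\boldsymbol p_\pm$.

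Let $\boldsymbol w^\circ=(x/\iota,0)$. Since $(1-\mu)(\sqrt{1-\beta^2}-jx)>x$, we have $H'=x$ near both $\boldsymbol w^\circ$ and $\boldsymbol 0$. With $y=\mu+x\sqrt{1-\beta^2}$,
$$\nabla F_\pm(\boldsymbol w^\circ)=(-(j-1)\iota x,\ \pm y),\qquad \nabla F_\pm(\boldsymbol 0)=(-\beta x,\ \pm y).$$
The normalized soft gradients at $\boldsymbol w^\circ$ average to $(-\psi,0)$, where $\psi=(j-1)\iota(1+O(\mu))$.

Take $j=1+\min\{2,1/(\rho\iota)\}$ and $\alpha=\psi/(1+\psi)$, perturbing $j$ arbitrarily slightly to make $\alpha$ rational. Then we can take $f=\min\{1,2\rho\iota\}(1+O(\iota))$, which exceeds $\iota>\beta x$. Give the stiff devices the loss
$$\tfrac12\|\boldsymbol w+(\ell,0)\|^2,\qquad \ell=(1-f)\beta x/f\le1.$$
Now $\nabla F(\boldsymbol 0)=\boldsymbol 0$, and every local minimizer lies on a coordinate axis within distance one of $\boldsymbol w^*=\boldsymbol 0$. Rotating the plane by $45^\circ$ makes $\tau=\tau_0$.

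By the choice of $\alpha$, we have $\sum_k\alpha_k\boldsymbol u_k(\boldsymbol w^\circ)=\boldsymbol 0$. Since $F$ is $f$-strongly convex,
$$\frac{F(\boldsymbol w^\circ)-F^*}{\tau_0}\ge\frac{fx^2}{\iota^2}\ge(1-O(\iota))\begin{cases}\rho/(8\iota),&2\rho\iota\le1,\\ (2\iota+1/\rho)^{-2},&2\rho\iota>1.\end{cases}$$
As $\theta=2\iota/(1+\mu)$, this is $(1-O(\iota))\Lambda$. Start at $\boldsymbol w^\circ$. On a static noiseless channel the aggregate (2) is zero, so no learning rate moves the iterate.

For a general channel we show that $\boldsymbol w^\circ$ is stable. Near this point, each loss is an isotropic quadratic with some center $\boldsymbol z_k\ne\boldsymbol w^\circ$. The mean update is therefore $-\gamma\nabla U$, where $U(\boldsymbol w)=\sum_k\alpha_k\|\boldsymbol w-\boldsymbol z_k\|$. The gradients at $\boldsymbol w^\circ$ are not all parallel, so $\nabla^2U(\boldsymbol w^\circ)\succ0$. Hence, on any sufficiently small ball around $\boldsymbol w^\circ$,
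$$\langle\nabla U(\boldsymbol w),\boldsymbol w-\boldsymbol w^\circ\rangle\ge c_1\|\boldsymbol w-\boldsymbol w^\circ\|^2$$
for some $c_1>0$. By (20), a step from inside the ball increases $\|\boldsymbol w-\boldsymbol w^\circ\|^4$ in expectation by at most $4\gamma^3\nu^4/c_1+3\gamma^4\nu^4$.

Stopping at the first exit and applying Markov's inequality shows that the exit probability within $T$ rounds is $\mathcal O(T\gamma^3)\to0$. Thus $\bar{\boldsymbol w}^T\to\boldsymbol w^\circ$ in probability, and Fatou's lemma gives the claim.

*Sampling term.* Let $d=1$, $\delta>0$ and $y=\sqrt{\max\{1/2,\,1-2/\rho\}}$. Stiff devices have loss $Lw^2/2$ and exact gradients. Soft devices have loss $\mu w^2/2$. Their gradient noise is $-\delta y$ with probability $1/(1+y^2)$, and $\delta/y$ otherwise. It has mean zero and variance $\delta^2$, and $\tau=0$.

Choose a rational $\alpha$ just below $(1-y^2)/2$. For $w>yb$, we have $\sum_k\alpha_k\bar u_k=1$. For $w<yb$,
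$$\sum_k\alpha_k\bar u_k\le\alpha-(1-\alpha)\frac{1-y^2}{1+y^2}=:-c_2<0 .$$
Consequently,
$$\mathbb E(w^{t+1}-yb)^2\le\mathbb E(w^t-yb)^2-2\gamma c_2\,\mathbb E|w^t-yb|+\gamma^2\nu^2 .$$
Summing and using $\pi_t\le2/T$ gives $\mathbb E|\bar w^T-yb|\to0$ from any initial point. The limiting gap is at least $fy^2Lb^2/2$. The product $fy^2$ can be made arbitrarily close to $y^2\min\{1,\rho(1-y^2)/2\}=\Xi$. □

## Appendix E: Proof of Proposition 1

The function $F_k-\frac\mu2\|\cdot-\boldsymbol w_k^*\|^2$ is convex and $(L-\mu)$-smooth. Its gradient $\boldsymbol m'$ at $\boldsymbol w$ therefore satisfies $\|\boldsymbol m'\|^2\le(L-\mu)\langle\boldsymbol m',\boldsymbol w-\boldsymbol w_k^*\rangle$. Completing the square gives $\langle\boldsymbol m',\boldsymbol w-\boldsymbol w^*\rangle\ge-(L-\mu)R^2/4$. Hence
$$\langle\nabla F_k(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle\ge\mu\big(r^2-Rr-(\kappa-1)R^2/4\big).$$

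The aggregate (2) is a convex combination of the $\boldsymbol g_k^t$ plus zero-mean noise. Whatever the weights are, its sampling error is at most $\max_k\|\boldsymbol g_k^t-\nabla F_k(\boldsymbol w^t)\|$, whose second moment is at most $\Delta^2$. With $\beta=R+\Delta/\mu$, we get
$$\mathbb E_t\langle\hat{\boldsymbol g}^t,\boldsymbol w^t-\boldsymbol w^*\rangle\ge\mu\big(r_t^2-\beta r_t-(\kappa-1)R^2/4\big)\ge\mu\vartheta(r_t^2-\bar r^2).$$
Here $\bar r\le(\sqrt\kappa+1)R/2+\Delta/\mu$ is the larger root of the quadratic, and $\vartheta=1-\beta/(2\bar r)\ge1/2$. The last step uses $2r_t\bar r\le r_t^2+\bar r^2$. If $\bar r=0$, take $\vartheta=1$.

Since $1/C^t\le\max_k\|\boldsymbol g_k^t\|/A^t$, we also have $\mathbb E_t\|\hat{\boldsymbol g}^t\|^2=\mathcal O(1+r_t^2)$. For large $t$, the quantity $e_t=\max\{\mathbb Er_t^2-\bar r^2,0\}$ therefore satisfies
$$e_{t+1}\le\Big(1-\frac3{2t}\Big)e_t+\mathcal O(t^{-2}).$$
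Induction gives $e_T=\mathcal O(1/T)$, and smoothness gives (10).

For the counterexample, take $K=2$, $d=1$, $F_1=F_2=w^2/2$, equal constant amplitudes and no receiver noise. Let the two gradient noises be independent, each equal to $2$ with probability $1/3$ and $-1$ otherwise. The mean of (2), as a function of $w$, is continuous at zero and bounded in magnitude by $|w|+2$. At $w=0$ it equals $\frac19\cdot2-\frac49=-\frac29$.

If $\mathbb E(w^t)^2\to0$, then $\mathbb E\hat g^t\to-2/9$. Since $\sum_t\eta^t=\infty$, this forces $\mathbb Ew^t\to\infty$, a contradiction. □
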